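# Matrix Coherence and a Relative-Error Nyström Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method estimates an entry of a matrix from a small sampled block and the sampled parts of that entry's row and column. Low coherence is known to make it exact on low-rank matrices. On full-rank matrices, however, it can need order $\sqrt n$ columns to approach the best low-rank approximation in Frobenius norm, even when coherence is minimal. We show that this failure is due to the formula and not to the sample. We give an extension rule whose expected squared error, on an event of high probability, is within a factor $1+\epsilon$ of the best rank-$k$ error. It uses $O(\mu_0k(\log k+1/\epsilon))$ uniformly sampled columns, where $\mu_0$ is the coherence of the top $k$ eigenvectors. Nothing is assumed about the eigenvalues or the residual, the rule needs neither $k$ nor $\mu_0$, and its cost per entry is independent of $n$. Finally, we prove that this number of columns is optimal up to a constant factor among all algorithms, even for positive semidefinite matrices.

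## 1 Introduction

Kernel methods produce matrices that are often too large to form. The Nyström method avoids forming them by sampling $l\ll n$ columns. It has two attractive properties. The sample is chosen without looking at the matrix, and any entry of the approximation can be computed from the sampled block and $2l$ further entries. The second property is what lets the method extend to new data points.

Talwalkar and Rostamizadeh (2010) proposed that *coherence* measures how much of a matrix can be extracted from such a sample. They proved that a positive semidefinite matrix of rank $r$ and coherence $\mu$ is recovered exactly from $O(r\mu^2\log r)$ uniform columns. For full-rank matrices they supported the proposal with experiments on the Frobenius error, and asked for a corresponding theorem.

The natural theorem, a relative-error bound with $l$ independent of $n$, is false for the Nyström formula. Consider

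$$G=I+\mathbf 1\mathbf 1^\top. \tag{1}$$

The top eigenvector is flat, and the best rank-one approximation has squared error $n-1$. With $l$ distinct columns, the Nyström residual on the unsampled indices is $I+\mathbf 1\mathbf 1^\top/(l+1)$. Its squared norm exceeds $(n-l)^2/(l+1)^2$, so order $\sqrt n$ columns are needed (Wang and Zhang, 2013).

Known guarantees for uniform samples are accordingly of other kinds. Gittens and Mahoney (2016) bound the Frobenius error using the trace of the optimal residual. Chiu and Demanet (2013) threshold the sampled block and lose a factor $n/l$ in spectral norm. Bhattacharjee *et al.* (2026) obtain additive error for matrices with bounded entries. The closest result is due to Mackey *et al.* (2015), who obtain relative error from uniform rows and columns. However, their number of rows depends on the coherence of the whole span of the sampled columns, which the top $k$ eigenvectors do not control.

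Relative error is also possible with stronger access to the matrix. One can select further rows or sketch the matrix after seeing the columns (Drineas *et al.*, 2008; Chen *et al.*, 2026). For positive semidefinite matrices, $\widetilde O(nk/\epsilon)$ adaptively chosen entries suffice (Musco and Woodruff, 2017; Bakshi *et al.*, 2020). These results leave open what the uniform sample itself contains.

Our main contribution is to settle this question. Let $G$ be any symmetric matrix, $G_k$ its best rank-$k$ approximation, and $\mu_0$ the coherence of the corresponding eigenvectors. We show that

$$l=\Theta\big(\mu_0k(\log k+1/\epsilon)\big) \tag{2}$$

uniform columns are sufficient, and in the worst case necessary, for expected squared error $(1+\epsilon)\|G-G_k\|_F^2$ on an event of probability $9/10$. The upper bound retains both properties of the Nyström method mentioned above. It needs no eigengap, no bound on the condition number and no estimate of coherence.

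The difficulty is that the residual $G-G_k$ is arbitrary. A few heavy columns of the residual can look like signal in the sample, and heavy rows can be missed altogether. We use a convex program that credits a direction only if it is incoherent on both sides of the sampled block. We then show that whatever the program misses of $G_k$ is repaid by what it captures of the true residual.

Section 2 gives definitions. Section 3 presents the extension and its analysis, along with variants of lower rank. Section 4 proves the matching lower bound, and shows that no replacement for the pseudo-inverse in the Nyström formula can give the same guarantee.

## 2 Preliminaries

Let $G\in\mathbb R^{n\times n}$ be symmetric. It need not be symmetric positive semidefinite (SPSD). Let $V_k$ contain orthonormal eigenvectors for the $k$ eigenvalues of largest magnitude, so that $G_k=V_kV_k^\top G$. We write $X_{(i)}$ and $X^{(j)}$ for the rows and columns of $X$, and $X[s,t]$ for the submatrix on the index lists $s,t$. The Euclidean and spectral norms are denoted $\|\cdot\|$, and $\langle X,Y\rangle=\operatorname{tr}X^\top Y$. For an orthogonal projector $\Pi$, we put $\Pi^\perp=I-\Pi$.

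### 2.1 Nyström method

Let $s=(s_1,\dots,s_l)$ and $t=(t_1,\dots,t_l)$ be independent uniform indices, drawn with replacement. The *sampling matrix* $S\in\mathbb R^{n\times l}$ of $s$ has columns $\sqrt{n/l}\,e_{s_j}$, and $T$ is defined likewise from $t$. The Nyström estimate of $G_{ij}$ is $G[i,s]\,G[s,s]^+\,G[s,j]$. We allow two samples and an arbitrary formula.

**Definition 1** (Extension rule)**.** *An extension rule computes each estimate $\widehat G_{ij}$ from $W=G[t,s]$, $G[i,s]$ and $G[t,j]$ alone.*

By symmetry, all of these entries lie in the $2l$ sampled columns.

### 2.2 Coherence

**Definition 2** (Coherence)**.** *For $V\in\mathbb R^{n\times k}$ with orthonormal columns, let*

$$\kappa(V)=n\max_i\|V_{(i)}\|^2,\qquad \mu_0(V)=\kappa(V)/k .$$

Talwalkar and Rostamizadeh (2010) use $\mu(V)=\sqrt n\max_{ij}|V_{ij}|$. Since $\mu_0\le\mu^2$, our upper bounds also hold with $k\mu^2$ in place of $\kappa$.

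We need two facts about sampling. The first is a case of the matrix Chernoff bound.

**Theorem 1** (Tropp, 2012, Thm. 1.1)**.** *The event $\Omega_S=\{V^\top SS^\top V\succeq I/2\}$ has probability at least $1-k\exp(-l/(8\kappa(V)))$.*

The second follows by summing the variances of $l$ independent terms. For any fixed $B$ and $Y$,

$$\mathbb E\|B(SS^\top-I)Y\|_F^2\le\frac nl\sum_j\|B^{(j)}\|^2\|Y_{(j)}\|^2 . \tag{3}$$

In particular,

$$\mathbb E\|BSS^\top V\|_F^2\le\|BV\|_F^2+\frac{\kappa(V)}l\|B\|_F^2 . \tag{4}$$

## 3 Full-rank, low-coherence bounds

### 3.1 The extension

For $A\in\mathbb R^{m\times l}$ and SPSD matrices $P\in\mathbb R^{m\times m}$, $R\in\mathbb R^{l\times l}$, define

$$\Phi_A(P,R)=2\min_Y\Big(\|P^{1/2}Y\|_F^2+\|(A-Y)R^{1/2}\|_F^2\Big). \tag{5}$$

This is a minimum of linear functions of $(P,R)$, so it is concave and upper semicontinuous. If $P$ and $R$ have eigenpairs $(p_i,u_i)$ and $(r_j,v_j)$, then minimizing coordinate by coordinate gives

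$$\Phi_A(P,R)=\sum_{i,j}\frac{2p_ir_j}{p_i+r_j}\,(u_i^\top Av_j)^2, \tag{6}$$

with $0/0=0$. For projectors this equals $\|PAR\|_F^2$. The harmonic mean in (6) is twice the parallel sum of Anderson and Duffin (1969).

We add a diagonal constraint to the usual convex relaxation of the set of projectors:

$$\mathcal P_m(a)=\{P:\ 0\preceq P\preceq I_m,\ \ P_{ii}\le a\text{ for all }i\}.$$

Our program is

$$\text{maximize }\ \Phi_A(P,R)\quad\text{over }P\in\mathcal P_m(a),\ R\in\mathcal P_l(b). \tag{7}$$

The maximizers form a nonempty compact convex set, and we take the one of least Frobenius norm. With this choice, rescaling $A$ leaves $P$ unchanged, and permuting the rows of $A$ permutes $P$ accordingly.

**The rule.** Given $\epsilon\in(0,1]$, set $h=\epsilon/10$. To estimate row $i$, stack $G[i,s]$ on top of $W$, and number the rows of the resulting matrix $0,\dots,l$. Solve (7) for this matrix with $a=b=h$, and output

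$$\widehat G_{ij}=\frac1{1-P_{00}}\sum_{q=1}^lP_{0q}\,G_{t_qj}. \tag{8}$$

This is an extension rule. Like the Nyström approximation, $\widehat G$ has rank at most $l$. The factor $1/(1-P_{00})$ is the classical leave-one-out correction (Allen, 1974).

### 3.2 Error bound

#### Splitting a sample

A sample covariance can greatly exceed its expectation when some columns are heavy. We show that the excess can always be confined to a matrix whose Gram matrix is dominated by a diagonal matrix of small trace. The diagonal constraint on $R$ will make this part harmless.

The first step adapts the barrier method of Batson *et al.* (2012), which Srivastava and Vershynin (2013) applied to random vectors.

**Lemma 1.** *Let $z_1,\dots,z_l\in\mathbb R^d$ be independent with $\mathbb E z_jz_j^\top=I/l$. There are random variables $q_j\ge0$ such that*

$$\sum_j\frac{z_jz_j^\top}{\max(1,q_j)}\preceq3I\qquad\text{and}\qquad\mathbb E\sum_jq_j\le2d .$$

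*Proof.* Put $M_0=I$, and define recursively

$$H_j=M_{j-1}+\tfrac2lI,\qquad q_j=2z_j^\top H_j^{-1}z_j,\qquad M_j=H_j-\frac{z_jz_j^\top}{\max(1,q_j)} .$$

Since $z_j^\top H_j^{-1}z_j/\max(1,q_j)\le1/2$, each $M_j$ is positive definite. The case $j=l$ is the first claim.

By the Sherman–Morrison formula, $\operatorname{tr}M_j^{-1}\le\operatorname{tr}H_j^{-1}+2z_j^\top H_j^{-2}z_j$. Given the earlier vectors, the right side has expectation

$$\operatorname{tr}H_j^{-1}+\tfrac2l\operatorname{tr}H_j^{-2}\le\operatorname{tr}M_{j-1}^{-1},$$

because $(x+c)^{-1}+c(x+c)^{-2}\le x^{-1}$ for $x,c>0$. Hence $\mathbb E\operatorname{tr}M_j^{-1}\le d$ for all $j$, and $\mathbb Eq_j=\frac2l\mathbb E\operatorname{tr}H_j^{-1}\le2d/l$. □

To combine all spectral scales without losing a logarithm, we use a completion theorem.

**Theorem 2** (Parrott, 1978)**.** *If $\begin{bmatrix}X_1&X_2\end{bmatrix}$ and $\begin{bmatrix}X_1\\X_3\end{bmatrix}$ have norm at most $c$, then so does $\begin{bmatrix}X_1&X_2\\X_3&X_4\end{bmatrix}$ for some $X_4$.*

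Suppose that $I_1\subseteq I_2\subseteq\cdots$ and $J_1\supseteq J_2\supseteq\cdots$ are finite chains of index sets, and that $\|Z_0[I_u,J_u]\|\le c$ for every $u$. Then some matrix $Z$ with $\|Z\|\le c$ agrees with $Z_0$ on every $I_u\times J_u$. Indeed, once $I_u\times J_1$ has been filled in with norm at most $c$, Theorem 2 supplies the missing corner of $I_{u+1}\times J_1$. All entries left at the end are set to zero.

**Lemma 2.** *Let $E\in\mathbb R^{m\times n}$ and $K=EE^\top$. There are random matrices $Z,N$ and a random diagonal matrix $\Lambda$ such that*

$$ES=K^{1/2}Z+N,\qquad\|Z\|^2\le3,\qquad N^\top N\preceq\Lambda,\qquad\mathbb E\operatorname{tr}\Lambda\le192\|E\|_F^2 .$$

*Proof.* Assume $E\ne0$, and work in an eigenbasis of $K$ on its range. The columns of $Z_0=K^{-1/2}ES$ are independent with second moment $I/l$.

For $u=1,2,\dots$, let $\lambda_u=2^{-u}\|K\|$, and let $I_u$ index the eigenvalues above $\lambda_u$. Stop once $I_u$ contains all of them. Let $Q_u$ be the projector onto these coordinates, and let $d_u=|I_u|$. Considering one eigenvalue at a time gives

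$$K\preceq\sum_u2\lambda_uQ_u,\qquad\sum_u\lambda_ud_u\le2\operatorname{tr}K. \tag{9}$$

Apply Lemma 1 to the columns of $Q_uZ_0$ to obtain variables $q_{uj}$. Set

$$r_{uj}=\sum_{v\le u}q_{vj},\qquad J_u=\{j:r_{uj}\le1\},\qquad D_u=\operatorname{diag}_j\big(\max(1,r_{uj})\big)^{1/2}.$$

Then $\|Q_uZ_0D_u^{-1}\|\le\sqrt3$, and in particular $\|Z_0[I_u,J_u]\|\le\sqrt3$. The sets $J_u$ decrease, so there is a completion $Z$ as above with $\|Z\|\le\sqrt3$.

The matrix $Q_u(Z_0-Z)$ vanishes on the columns in $J_u$, and $\|Q_u(Z_0-Z)D_u^{-1}\|\le2\sqrt3$. Therefore, for every $x$,

$$\|Q_u(Z_0-Z)x\|^2\le12\sum_jr_{uj}x_j^2 .$$

Put $N=K^{1/2}(Z_0-Z)$ and $\Lambda_{jj}=24\sum_u\lambda_ur_{uj}$. By (9), $N^\top N\preceq\Lambda$ and

$$\mathbb E\operatorname{tr}\Lambda\le48\sum_u\lambda_u\sum_{v\le u}d_v\le96\sum_v\lambda_vd_v\le192\operatorname{tr}K.\qquad\square$$

Diagonal factorizations play a related role in the regularization of sparse random graphs (Le *et al.*, 2017).

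#### What the program misses

The next lemma is deterministic. It compares the solution of (7) with a feasible pair that captures the signal completely and keeps most of what the solution captures elsewhere.

**Lemma 3.** *Let $\gamma\in(0,1)$. Let $\Pi_1,\Pi_2$ be projectors whose diagonal entries are at most $\gamma^2a/4$ and $\gamma^2b/4$, respectively. Suppose that $A=L_0+E_0$ with $L_0=\Pi_1L_0\Pi_2$, and that $(P,R)$ solves (7). Define*

$$E_\perp=\Pi_1^\perp E_0\Pi_2^\perp,\quad F=E_0-E_\perp,\quad P_\perp=\Pi_1^\perp P\Pi_1^\perp,\quad R_\perp=\Pi_2^\perp R\Pi_2^\perp,$$

*and $g=\Phi_{E_\perp}(P_\perp,R_\perp)$. Then*

$$\|(I-P)^{1/2}L_0\|_F^2\le8\gamma g+\frac{10}\gamma\|F\|_F^2 .$$

*Proof.* We have

$$(P_\perp)_{ii}=\|P^{1/2}(e_i-\Pi_1e_i)\|^2\le(1+\gamma/2)^2a, \tag{10}$$

and likewise $(R_\perp)_{jj}\le(1+\gamma/2)^2b$. Since $\gamma^2/4+(1-\gamma)(1+\gamma/2)^2\le1$, the pair

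$$P^*=\Pi_1+(1-\gamma)P_\perp,\qquad R^*=\Pi_2+(1-\gamma)R_\perp$$

is feasible.

Put $D=L_0+F=A-E_\perp$. Relative to $\Pi_1$ and $\Pi_2$, the matrix $D$ consists of the block $\Pi_1A\Pi_2$ and the two off-diagonal blocks of $F$. Thus (6) gives

$$\Phi_A(P^*,R^*)\ge\|\Pi_1A\Pi_2\|_F^2+(1-\gamma)g\ge\|D\|_F^2-\|F\|_F^2+(1-\gamma)g. \tag{11}$$

Next, let $Y$ attain the minimum defining $g$. Replacing $Y$ by $\Pi_1^\perp Y\Pi_2^\perp$ increases neither term in (5), so we may assume that $Y$ has this form. With $Y'=E_\perp-Y$,

$$g=2\|P^{1/2}Y\|_F^2+2\|Y'R^{1/2}\|_F^2 .$$

Using $D/2+Y$ as the trial matrix in (5) yields

$$\Phi_A(P,R)\le\tfrac12\|P^{1/2}D\|_F^2+\tfrac12\|DR^{1/2}\|_F^2+g+2\langle D,PY+Y'R\rangle .$$

Since $YL_0^\top=0$ and $L_0^\top Y'=0$, we may replace $D$ by $F$ in the last term. That term is then at most $2\|F\|_F\sqrt g\le\gamma g+\|F\|_F^2/\gamma$. Hence

$$\Phi_A(P,R)\le\|D\|_F^2-\tfrac12\|(I-P)^{1/2}D\|_F^2+(1+\gamma)g+\|F\|_F^2/\gamma. \tag{12}$$

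By optimality, (11) and (12) imply

$$\|(I-P)^{1/2}D\|_F^2\le4\gamma g+2(1+1/\gamma)\|F\|_F^2 .$$

Finally, $L_0=D-F$ gives $\|(I-P)^{1/2}L_0\|_F^2\le8\gamma g+(6+4/\gamma)\|F\|_F^2$. □

Combining Lemmas 2 and 3 gives a statement about the unsampled matrix.

**Lemma 4.** *Let $\gamma\in(0,1)$, and let $V\in\mathbb R^{n\times k}$ have orthonormal columns. Let $B=L+E\in\mathbb R^{m\times n}$, where $L=\Pi LVV^\top$ for a projector $\Pi$. Assume that*

$$\max_i\Pi_{ii}\le\gamma^2a/4,\qquad 2\kappa(V)/l\le\gamma^2b/4,$$

*and let $(P,R)$ solve (7) for $A=BS$. Then, on $\Omega_S$,*

$$\|(I-P)^{1/2}L\|_F^2\le192\gamma\|P^{1/2}E\|_F^2+\xi, \tag{18}$$

*where $\xi\ge0$ is a random variable with*

$$\mathbb E\xi\le16000\,\gamma b\|E\|_F^2+\frac{250}\gamma\big(\|\Pi E\|_F^2+\|EV\|_F^2\big).$$

*Proof.* Let $\Pi_1=\Pi$, and let $\Pi_2$ project onto the range of $S^\top V$. On $\Omega_S$, the diagonal entries of $\Pi_2$ are at most $2\kappa(V)/l$. So Lemma 3 applies with $L_0=LS$ and $E_0=ES$. On the same event,

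$$LL^\top\preceq2L_0L_0^\top,\qquad\|F\|_F^2\le\|\Pi ES\|_F^2+2\|ESS^\top V\|_F^2 .$$

To bound $g$, take the splitting of Lemma 2 and use $Y=\Pi_1^\perp K^{1/2}Z\Pi_2^\perp$ in (5). Together with (10) for $R_\perp$, this gives

$$g\le6\operatorname{tr}(P_\perp K)+2\operatorname{tr}(\Lambda R_\perp)\le12\|P^{1/2}E\|_F^2+12\|\Pi E\|_F^2+5b\operatorname{tr}\Lambda .$$

The claimed inequality therefore holds with

$$\xi=192\gamma\|\Pi E\|_F^2+80\gamma b\operatorname{tr}\Lambda+\frac{20}\gamma\big(\|\Pi ES\|_F^2+2\|ESS^\top V\|_F^2\big).$$

Take expectations using Lemma 2, (4) and $\mathbb E\|\Pi ES\|_F^2=\|\Pi E\|_F^2$. The coefficient of $\|E\|_F^2$ is at most $15360\gamma b+40\kappa(V)/(\gamma l)\le16000\gamma b$. □

#### The main bound

We can now prove the main theorem. It applies to any incoherent subspace, with an additional term that vanishes for eigenvectors. The exchangeability step is a standard device in leave-one-out analysis; see, e.g., Forster and Warmuth (2002).

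**Theorem 3.** *There are absolute constants $c_1,c_2$ with the following property. Let $G$ be symmetric, let $\epsilon,\delta\in(0,1]$, and let $\widehat G$ be given by (8). Let $V\in\mathbb R^{n\times k}$ have orthonormal columns, put $E=G-VV^\top GVV^\top$, and suppose that*

$$l\ge c_1\,k\mu_0(V)\big(1/\epsilon+\log(2k/\delta)\big).$$

*Then there is an event $\Omega$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[\|G-\widehat G\|_F^2\mid\Omega\big]\le(1+\epsilon)\|E\|_F^2+c_2\|EV\|_F^2 .$$

*In particular, for $V=V_k$,*

$$\mathbb E\big[\|G-\widehat G\|_F^2\mid\Omega\big]\le(1+\epsilon)\|G-G_k\|_F^2 .$$

*Proof.* Put $\kappa=\kappa(V)$, $\gamma=10^{-5}$ and $\Omega=\Omega_S\cap\Omega_T$. For large $c_1$ we have $\kappa/l\le\gamma^2h/16$, and Theorem 1 gives $\Pr[\Omega]\ge1-\min(\delta,h)$.

Draw one more uniform index $t_0$. Let $\bar T\in\mathbb R^{n\times(l+1)}$ be the sampling matrix of $(t_0,\dots,t_l)$, and set $B=\bar T^\top G$. The matrix $P$ used for row $t_0$ solves (7) for $A=BS$. By (8),

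$$G_{(t_0)}-\widehat G_{(t_0)}=\sqrt{\frac{l+1}n}\;\frac{((I-P)B)_{(0)}}{1-P_{00}} .$$

The event $\bar\Omega=\Omega_S\cap\{V^\top\bar T\bar T^\top V\succeq I/4\}$ contains $\Omega$, and it is symmetric in $t_0,\dots,t_l$. Permuting these indices permutes the rows of $(I-P)B$. So all $l+1$ rows have the same expected squared norm on $\bar\Omega$, and

$$\mathbb E\big[\|G-\widehat G\|_F^2\,1_\Omega\big]=n\,\mathbb E\big[\|G_{(t_0)}-\widehat G_{(t_0)}\|^2\,1_\Omega\big]\le\frac{\mathbb E\big[\|(I-P)B\|_F^2\,1_{\bar\Omega}\big]}{(1-h)^2}.$$

Now fix $\bar T$ with $V^\top\bar T\bar T^\top V\succeq I/4$. Write $B=\bar L+\bar E$ with $\bar E=\bar T^\top E$, and let $\Pi$ project onto the range of $\bar T^\top V$. Then

$$\bar L=\Pi\bar LVV^\top,\qquad\Pi_{ii}\le4\kappa/l\le\gamma^2h/4,\qquad\|\Pi\bar E\|_F^2\le4\|V^\top\bar T\bar T^\top E\|_F^2 ,$$

so Lemma 4 applies. Since $\bar L=\bar LVV^\top$,

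$$2\langle(I-P)\bar L,\bar E\rangle\le\|(I-P)^{1/2}\bar L\|_F^2+\|\bar EV\|_F^2 .$$

Using $(I-P)^2\preceq I-P$, then Lemma 4 and $384\gamma\le1$, we obtain on $\Omega_S$

$$\begin{aligned}\|(I-P)B\|_F^2&\le2\|(I-P)^{1/2}\bar L\|_F^2+\|\bar EV\|_F^2+\|\bar E\|_F^2-\|P^{1/2}\bar E\|_F^2\\&\le\|\bar E\|_F^2+\|\bar EV\|_F^2+2\xi .\end{aligned}$$

Average first over $S$ and then over $\bar T$. We have $\mathbb E\|\bar E\|_F^2=\|E\|_F^2$ and $\mathbb E\|\bar EV\|_F^2=\|EV\|_F^2$, while (4) bounds $\mathbb E\|V^\top\bar T\bar T^\top E\|_F^2$. Thus

$$\mathbb E\big[\|(I-P)B\|_F^2\,1_{\bar\Omega}\big]\le\Big(1+32000\gamma h+\frac{2000\kappa}{\gamma l}\Big)\|E\|_F^2+\Big(1+\frac{2500}\gamma\Big)\|EV\|_F^2 .$$

The first coefficient is at most $1+h$. It remains to divide by $(1-h)^2\Pr[\Omega]$ and to note that $(1+h)/(1-h)^3\le1/(1-4h)\le1+\epsilon$. □

The rule depends only on $\epsilon$, so the bound holds for every $k$ that meets the condition on $l$. Coherence therefore does not have to be estimated in order to run it. If $G$ has rank $r$, then $k=r$ and $\epsilon=1$ give exact recovery from $O(r\mu^2\log(2r/\delta))$ columns, matching Talwalkar and Rostamizadeh (2010).

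The proof uses $n$ only in averages over a uniform index. With integrals in place of these averages, it applies to any symmetric square-integrable kernel on a probability space. In that setting $\kappa=\sup_x\sum_{i\le k}\phi_i(x)^2$, where the $\phi_i$ are the top orthonormal eigenfunctions. The kernel need not be bounded or have finite trace.

Program (7) has $O(l^2)$ variables when used in (8). The ellipsoid method solves it to additive accuracy $\zeta\|A\|_F^2$ in $\operatorname{poly}(l,\log(1/\zeta))$ operations. This inaccuracy adds $4\zeta\|A\|_F^2$ in Lemma 3. It therefore adds $O(\zeta)\|G\|_F^2$ in Theorem 3, provided the rows are passed to the solver in random order. The whole of $\widehat G$ is then computed in factored form in time linear in $n$.

### 3.3 Approximations of lower rank

Solving (7) once for all $n$ rows reduces the rank of the output, and gives a bound in probability. The resulting algorithms still read only uniform columns and solve one convex program of polynomial size, but they are not extension rules.

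**Theorem 4.** *There is an absolute constant $c$ with the following property. Given $k$, a bound $\kappa\ge\kappa(V_k)$ and $3l$ uniform columns of a symmetric matrix $G$, one can compute $\widehat G$ such that $\|G-\widehat G\|_F^2\le(1+\epsilon)\|G-G_k\|_F^2$ with probability at least $9/10$, and*

*(a) $\operatorname{rank}\widehat G\le ck$, if $l\ge c\kappa(\epsilon^{-1}+\log k)$;*

*(b) $\operatorname{rank}\widehat G\le k$, if $l\ge c\kappa(\epsilon^{-4}+\epsilon^{-2}\log k)$.*

*Proof.* Let $L=G_k$ and $E=G-G_k$, so that $LE^\top=0$. Take $\gamma=10^{-3}$ for (a) and $\gamma=10^{-3}\epsilon$ for (b). Solve (7) for $A=GS$ with

$$a=\frac{4\kappa}{\gamma^2n},\qquad b=\frac{8\kappa}{\gamma^2l},$$

under the additional constraint $\operatorname{tr}P\le k/\gamma$. The matrix $P^*$ of Lemma 3 satisfies this constraint when $\Pi_1=V_kV_k^\top$, so Lemmas 3 and 4 remain valid. We use at most seven events below, each of probability at least $0.99$.

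Let $Q$ contain the eigenvectors of $P$ with eigenvalue above $1/2$. It has at most $2k/\gamma$ columns, $\kappa(Q)\le2an=bl$, and $I-QQ^\top\preceq2(I-P)$. Lemma 4 and Markov's inequality give

$$\beta:=\|(I-QQ^\top)L\|_F^2\le384\gamma\|P^{1/2}E\|_F^2+O(b)\|E\|_F^2 .$$

Moreover, $\|(I-QQ^\top)G\|_F^2=\beta+\|E\|_F^2-\|Q^\top E\|_F^2$.

We next use sampled least squares, as in Drineas *et al.* (2008). Let $G'=Q(T^\top Q)^+T^\top G$ and $N=G'-QQ^\top G$. By Theorem 1 applied to $Q$, then (4) and Markov's inequality,

$$\|N\|_F^2\le4\|Q^\top TT^\top(I-QQ^\top)G\|_F^2=O(b)\|E\|_F^2 .$$

For (b), let $\widehat G$ be a best rank-$k$ approximation of $G'$. Comparison with $QQ^\top L$ gives $\|QQ^\top G-\widehat G\|_F\le\|Q^\top E\|_F+2\|N\|_F$. Hence

$$\|G-\widehat G\|_F^2\le\big(1+384\gamma+O(\sqrt b)\big)\|E\|_F^2\le(1+\epsilon)\|E\|_F^2 .$$

For (a), put $P_2=P(I-QQ^\top)$ and $Y=P_2^{1/2}\Gamma/\sqrt d$, where $\Gamma$ is an $n\times d$ standard Gaussian matrix and $d=100k/\gamma$. We have

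$$\mathbb E\|Y\|\le\|P_2\|^{1/2}+(\operatorname{tr}P_2/d)^{1/2}<0.81$$

(Halko *et al.*, 2011, Prop. 10.1). Gaussian concentration then gives $\|Y\|\le1$, and Chebyshev's inequality gives $\|Y^\top E\|_F^2\ge\frac12\|P_2^{1/2}E\|_F^2$.

Let $B=G-G'$, let $T_2$ be a third sampling matrix, and output $\widehat G=G'+YY^\top T_2T_2^\top B$. Since $\mathbb E\|Y_{(i)}\|^2\le a$, inequality (3) and Markov's inequality show that $\Delta=Y^\top(T_2T_2^\top-I)B$ satisfies $\|\Delta\|_F^2=O(b)\|E\|_F^2$. Expanding the square and using $\|Y\|\le1$,

$$\|G-\widehat G\|_F^2=\|B-Y(Y^\top B+\Delta)\|_F^2\le\|B\|_F^2-\|Y^\top B\|_F^2+\|\Delta\|_F^2 .$$

Here $\|B\|_F^2=\|(I-QQ^\top)G\|_F^2+\|N\|_F^2$ and $\|Y^\top B\|_F=\|Y^\top G\|_F\ge\|Y^\top E\|_F$. Since $P\preceq QQ^\top+P_2$, the squared error is at most

$$(1+O(b))\|E\|_F^2+\beta-\tfrac12\|P^{1/2}E\|_F^2\le(1+O(b))\|E\|_F^2 .$$

For large $c$ this is at most $(1+\epsilon)\|E\|_F^2$. □

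## 4 Lower bounds

### 4.1 Number of columns

We now show that both terms in (2) are necessary. This holds even for algorithms that read the sampled columns in full and return a matrix of any rank. The first case of the proof is the coupon collector argument familiar from matrix completion (Candès and Tao, 2010).

**Theorem 5.** *Let $\kappa\ge2k$ be an integer, let $\epsilon\in(0,1]$, and let $l\le\kappa(1/\epsilon+\ln k)/8$. For every randomized algorithm that sees $l$ uniform columns, there is an SPSD matrix $G$ with $\kappa(V_k)\le\kappa$ such that*

$$\mathbb E\big[\|G-\widehat G\|_F^2\mid\Omega\big]>(1+\epsilon)\|G-G_k\|_F^2$$

*for every event $\Omega$ of probability at least $9/10$.*

*Proof.* Take $n$ to be a multiple of $\kappa$. The matrix $G$ will have $k$ diagonal blocks of size $m=2n/\kappa$, and will vanish elsewhere.

*Case 1: $\ln k>1/\epsilon$.* Let block $u$ be $c_u\mathbf 1\mathbf 1^\top$, with the $c_u$ independent and uniform on $[1,2]$. Then $G=G_k$ and $\kappa(V_k)=\kappa/2$.

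A given block is missed with probability $(1-2/\kappa)^l\ge e^{-4l/\kappa}\ge1/k$. By negative association of occupancy counts, some block is missed with probability at least $1-1/e$. In that case $\widehat G\ne G$ almost surely. So for some fixed $G$ the error is positive with probability at least $1-1/e$, which proves the claim.

*Case 2: $\ln k\le1/\epsilon$.* Here $l\le\kappa/(4\epsilon)$. For each index $i$ in a block, draw an independent standard Gaussian vector $z_i=(\theta_i,g_i)\in\mathbb R\times\mathbb R^d$. Let each block be the Gram matrix of the vectors $(\tau+\sqrt d\,\theta_i/\tau,\ g_i)$, where $\tau^2\ge d$. Within a block,

$$G_{ij}=\tau^2+\sqrt d\,(\theta_i+\theta_j)+z_i^\top Dz_j,\qquad D=\operatorname{diag}(d/\tau^2,I_d).$$

We choose $d$ large, then $n$ large, then $\tau$ large. Below, $o(1)$ denotes terms that these choices make arbitrarily small in probability.

As $\tau\to\infty$, each block of $G/\tau^2$ tends to $\mathbf 1\mathbf 1^\top$, so $\kappa(V_k)\to\kappa/2$. The first coordinates of the vectors define a rank-$k$ matrix, and comparison with it gives

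$$\|G-G_k\|_F^2\le\sum_{\text{blocks}}\sum_{i,j}\langle g_i,g_j\rangle^2=(1+o(1))km^2d .$$

Reveal $z_j$ to the algorithm for every sampled $j$. Let $l_u$ be the number of distinct sampled indices in block $u$, and let $e_0$ be the first coordinate vector. For an unsampled $i$ in this block, the observations determine exactly the inner products of $z_i$ with the $l_u$ vectors $w_j=\sqrt d\,e_0+Dz_j$. Let $\Pi_u$ project onto their span. Given all the data, the unsampled $z_i$ are independent with laws $\mathcal N(\bar z_i,\Pi_u^\perp)$, where $\bar z_i=\Pi_uz_i$.

For distinct unsampled $i,j$ in block $u$, define

$$\Delta_{ij}=G_{ij}-\mathbb E[G_{ij}\mid\text{data}]=\sqrt d\,e_0^\top\Pi_u^\perp(z_i+z_j)+z_i^\top Dz_j-\bar z_i^\top D\bar z_j .$$

Conditionally on the sampled indices and their vectors,

$$\mathbb E\Delta_{ij}^2=2d\|\Pi_u^\perp e_0\|^2+\|D\|_F^2-\|\Pi_uD\Pi_u\|_F^2\ge2d\|\Pi_u^\perp e_0\|^2+d-l .$$

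For large $d$, the sampled vectors $g_j/\sqrt d$ are nearly orthonormal. Therefore

$$\|\Pi_u^\perp e_0\|^2=\min_{x\in\mathbb R^{l_u}}\big((1-\mathbf 1^\top x)^2+\|x\|^2\big)+o(1)=\frac1{1+l_u}+o(1).$$

Entries of $\Delta$ with disjoint indices are independent, and their moments are bounded in terms of $d$ alone. So $\|\Delta\|_F^2$ has conditional variance $O_d(n^3)$. With $\bar l=\frac1k\sum_ul_u$, convexity gives

$$\|\Delta\|_F^2\ge km^2d\Big(1+\frac2{1+\bar l}-o(1)\Big).$$

On these entries, $G-\widehat G=\Delta+\alpha Y$, where $\|Y\|_F=1$ and $\alpha,Y$ depend only on the data and the algorithm's randomness. Thus

$$\|G-\widehat G\|_F^2\ge\|\Delta\|_F^2-\langle\Delta,Y\rangle^2 .$$

Given the data, each $\Delta_{ij}$ is centered, is correlated with at most $4n$ entries, and has variance $O_d(1+\max_i\|\bar z_i\|^2)$. Hence $\langle\Delta,Y\rangle^2=O_d(n\log n)$ in probability, which is negligible.

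By averaging, there is a fixed $G\neq G_k$ with $\kappa(V_k)\le\kappa$ such that, with probability $1-o(1)$ over the sample and the algorithm,

$$\frac{\|G-\widehat G\|_F^2}{\|G-G_k\|_F^2}\ge1+\frac2{1+\bar l}-o(1).$$

Finally, $\mathbb E\bar l\le2l/\kappa\le1/(2\epsilon)$, so $\mathbb E[\bar l\mid\Omega]\le0.6/\epsilon$. By Jensen's inequality, the conditional expectation of the ratio is at least $1+1.25\epsilon-o(1)$. □

### 4.2 Bilinear formulas

Rule (8) depends nonlinearly on $G[i,s]$. One might hope instead to keep the shape of the Nyström formula, with a shifted, truncated or regularized inverse of $W$. For general symmetric matrices this is impossible.

**Theorem 6.** *Let $\widehat G_{ij}=G[i,s]\,U(W)\,G[t,j]$ for a matrix-valued function $U$, and suppose that this rule recovers $\mathbf 1\mathbf 1^\top$ exactly. Then for arbitrarily large $n$ there is a symmetric $G$ with $\mu(V_1)=1$ such that, with probability at least $9/10$,*

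$$\|G-\widehat G\|_F^2\ge10^{-6}\,\frac n{l^3}\,\|G-G_1\|_F^2 .$$

*Proof.* Let $U=U(\mathbf 1\mathbf 1^\top)$. Exact recovery forces $\mathbf 1^\top U\mathbf 1=1$, so $\|U\|_F\ge1/l$.

Take $q=100l$, $m\ge100l^2$ and $n=2m(q+1)$. Let $H\in\mathbb R^{2m\times2qm}$ have as its columns $q$ copies of each vector $\pm(e_{2u-1}-e_{2u})/\sqrt2$, for $u\le m$. Set

$$G=\mathbf 1\mathbf 1^\top+E,\qquad E=\tau\begin{bmatrix}0&H\\H^\top&0\end{bmatrix},\qquad\tau=n/\sqrt{8q}.$$

Then $E\mathbf 1=0$ and $\|E\|=n/2$, so $G_1=\mathbf 1\mathbf 1^\top$. Also $\|E\|_F^2\le2n\tau^2$.

Let $J$ denote the first $2m$ indices. With probability at least $1-2l/q-2l^2/m>9/10$, the $2l$ samples avoid $J$ and select mutually orthogonal columns of $H$. In that case $W=\mathbf 1\mathbf 1^\top$, and all singular values of $G[J,s]$ and $G[t,J]$ are at least $\tau-\sqrt{2ml}\ge\tau/2$.

It follows that $\|\widehat G[J,J]\|_F\ge\tau^2/(4l)$, whereas $\|G[J,J]\|_F=2m\le\tau^2/(8l)$. The ratio of squared errors is therefore at least $\tau^2/(128nl^2)=n/(102400\,l^3)$. □

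## 5 Conclusion and future work

We have shown that the rank and the coherence of the leading eigenvectors determine, up to a constant factor, the worst-case number of uniform columns needed for relative Frobenius error. The optimal number is attained by a rule that reads only the sampled block and $2l$ further entries for each estimate. This confirms, for full-rank matrices, the role that Talwalkar and Rostamizadeh (2010) proposed for coherence.

Several questions remain. Our constants are large, and the rule solves a convex program for each row, so we make no claim about its practical speed. For output of rank exactly $k$, Theorem 4 is optimal for fixed $\epsilon$, but we do not know the optimal dependence on $\epsilon$. Finally, the example in Theorem 6 is indefinite, and a bilinear formula might attain (2) for SPSD matrices.

## References

D. M. Allen. The relationship between variable selection and data augmentation and a method for prediction. *Technometrics*, 16, 1974.

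W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 1969.

A. Bakshi, N. Chepurko, and D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. In *Foundations of Computer Science*, 2020.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

R. Bhattacharjee, C. Musco, and D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840, 2026.

E. J. Candès and T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Transactions on Information Theory*, 56, 2010.

Y. Chen, Y. Nakatsukasa, A. Narendran, and T. Park. Nyström method for symmetric indefinite matrices. arXiv:2608.20531, 2026.

J. Chiu and L. Demanet. Sublinear randomized algorithms for skeleton decompositions. *SIAM Journal on Matrix Analysis and Applications*, 34, 2013.

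P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64, 2002.

A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17, 2016.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51, 2017.

L. Mackey, A. Talwalkar, and M. I. Jordan. Distributed matrix completion and robust factorization. *Journal of Machine Learning Research*, 16, 2015.

C. Musco and D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In *Foundations of Computer Science*, 2017.

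S. Parrott. On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30, 1978.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41, 2013.

A. Talwalkar and A. Rostamizadeh. Matrix coherence and the Nyström method. In *Uncertainty in Artificial Intelligence*, 2010. arXiv:1408.2044.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2013.
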